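# Monadic Datalog Containment on Trees: A Proof by Merging Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Frochaux, Grohe, and Schweikardt on containment of monadic datalog queries over finite unranked labeled trees. The problem is EXPTIME-complete on unordered trees with the axis *child*, and on ordered trees with the axes *firstchild*, *nextsibling*, and *child*. If *descendant* is added, both problems belong to 2EXPTIME. One algorithm gives all the upper bounds. It records the order in which facts are derived around each node, and it is correct because two lists that agree on their common entries can be merged. The only external theorem we use, for the lower bound, is that alternating polynomial space equals EXPTIME.

## 1 Introduction

The query containment problem (QCP) asks whether every answer to one query is always an answer to another. For monadic datalog over arbitrary finite structures it is 2EXPTIME-complete, by Cosmadakis et al. [3] and Benedikt et al. [1]. Over ordered trees, Gottlob and Koch [9] proved decidability and EXPTIME-hardness. Frochaux, Grohe, and Schweikardt [6] then proved, for ordered and unordered trees, EXPTIME-completeness without the *descendant*-axis and membership in 2EXPTIME with it. Frochaux and Schweikardt [7] later showed that the second bound is tight as well.

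The upper bounds in [6] rest on a chain of translations. Unary queries are made Boolean and put into the normal form of [9]. One query is turned into a tree automaton through monadic second-order logic. The other passes through a two-way alternating automaton and the exponential simulation theorem for such automata [3, 13]. The *descendant*-axis additionally needs the rewriting of Gottlob, Koch, and Schulz [10] and its termination analysis. The lower bound encodes a corridor tiling game, and two further reductions adjust the schema.

Here we reprove all the main results of [6] without this machinery. A single induction on the number of variables makes rules local, with or without *descendant*. A single kind of certificate, a short list of facts at each node, then describes the least fixed point exactly. It therefore handles both queries at once, whether unary or Boolean. For the lower bound, one small program serves both ordered and unordered trees.

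The ingredients have precedents. Our induction combines the rewriting identities of [10], extended to *firstchild* in [6], with rule splitting as in [9]. Closed sets certify non-derivability in [6] too. Compatible local orderings are known from answer set programming on tree decompositions; see Pichler et al. [12], Fichte and Hecher [4], and especially Hecher [11, Definition 1]. Geffert and Okhotin [8] give a related simulation of two-way alternating automata on words. Our contribution is the short proof obtained by combining these ideas, and we prove what we need of them.

Section 2 introduces the notation. Section 3 states the results and outlines the algorithm. The appendix contains the complete proofs.

## 2 Trees and Monadic Datalog

**Trees.** Trees are finite, non-empty, rooted, and unranked. Each node carries exactly one letter $\alpha$ of a finite alphabet $\Sigma$, indicated by the predicate $\mathbf{label}_\alpha$. An unordered tree also has the predicates $\mathbf{root}$ and $\mathbf{leaf}$, and the axes $\mathbf{child}(x,y)$ and $\mathbf{desc}(x,y)$: the node $y$ is a child, respectively a proper descendant, of $x$. An ordered tree has in addition $\mathbf{fc}(x,y)$ and $\mathbf{ns}(x,y)$: the node $y$ is the first child, respectively the next sibling, of $x$. The predicate $\mathbf{ls}$ holds for last children.

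As in [6], let
$$\tau_u=\{\mathbf{child}\},\qquad \tau_o=\{\mathbf{fc},\mathbf{ns}\},\qquad \tau_{GK}=\{\mathbf{fc},\mathbf{ns},\mathbf{root},\mathbf{leaf},\mathbf{ls}\}.$$
Superscripts add predicates to a schema. The label predicates are always available.

**Directions.** The $\mathbf{fc}$- and $\mathbf{ns}$-edges of an ordered tree form a binary tree on the same nodes, its *skeleton*. The *directions* are $\mathbf{fc},\mathbf{ns},\mathbf{fc}^{-1},\mathbf{ns}^{-1}$. A node $v$ has at most one *neighbour* in each direction. Let $D(v)$ be the set of directions in which it has one, and let $N(v)$ consist of $v$ and its neighbours.

The set $D(v)$ determines the predicates $\mathbf{root}$, $\mathbf{leaf}$, and $\mathbf{ls}$ at $v$. It is *admissible*: it contains at most one inverse direction, and it does contain one if it contains $\mathbf{ns}$.

Conversely, take a finite undirected tree whose edges are oriented and marked $\mathbf{fc}$ or $\mathbf{ns}$. Suppose each node $v$ has at most one neighbour per direction and $D(v)$ is admissible. Then all in-degrees are at most 1. Counting edges shows that exactly one node has in-degree 0, and this node has no $\mathbf{ns}$-edge. Hence we have the skeleton of an ordered tree.

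**Monadic datalog.** A program $\mathcal P$ of mDatalog($\tau$) is a finite set of rules $X(x)\leftarrow b_1,\dots,b_m$. Its *intensional* predicates are unary and distinct from the tree predicates. Heads are intensional. Body atoms are intensional or *extensional*, that is, they use $\tau$ or a label predicate. All arguments are variables, ranging over the nodes.

In auxiliary programs we allow the head variable to be absent from the body. An intensional predicate without rules is empty; formally, one may add $X(x)\leftarrow X(x)$.

An *instance* of a rule on a tree $T$ is an assignment of nodes to its variables that satisfies its extensional atoms. The resulting intensional body facts are its *premises*, and the head fact is its *conclusion*. A set of intensional facts is *closed* if it contains the conclusion of every instance whose premises it contains. We write $\mathcal P(T)$ for the least closed set.

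**Queries.** A unary query $Q=(\mathcal P,P)$ returns $Q(T)=\{v: P(v)\in\mathcal P(T)\}$. Read as a Boolean query, it returns **yes** iff the root is in this set. We write $Q_1\subseteq Q_2$ if $Q_1(T)\subseteq Q_2(T)$ for all $\Sigma$-labeled trees $T$. For Boolean queries, it means that $Q_2$ returns **yes** whenever $Q_1$ does.

## 3 Query Containment on Trees

> **QCP for mDatalog($\tau$)**
>
> *Input:* An alphabet $\Sigma$ and mDatalog($\tau$)-queries $Q_1,Q_2$ over $\Sigma$, both unary or both Boolean.
>
> *Question:* Does $Q_1\subseteq Q_2$ hold?

We write $n$ for the length of the input, and begin with the lower bound.

**Theorem 1.** *Containment of Boolean queries is EXPTIME-hard for mDatalog($\tau_u$) on unordered trees and for mDatalog($\tau_o$) on ordered trees. This holds even if $|\Sigma|=3$ and $Q_2$ is a fixed query that always returns* **no**.

Thus emptiness is already hard. That fact is recorded in [7, Table 1], which refers to [5] for proofs. We use the standard representation of an alternating machine's tape by unary predicates. The tree supplies only the machine's choices, and the program computes the configurations from them, so there are no encoding errors to detect.

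**Theorem 2.** *On ordered trees, containment of unary or Boolean mDatalog($\tau_{GK}^{\mathbf{child}}$)-queries is decidable in time $2^{O(n\log n)}$.*

The algorithm has three steps.

1. Rewrite the union of the two programs so that each rule inspects only one node or one skeleton edge.
2. List all *tiles*. A tile describes a node and the order in which facts about it and its neighbours are derived. Any covering of a tree by fitting tiles describes the least fixed point.
3. Compute the tiles that occur in such coverings. Check whether one of them has the query predicate of $Q_1$, but not that of $Q_2$, at its centre.

Every unordered tree can be ordered, and a query without $\mathbf{fc}$, $\mathbf{ns}$, and $\mathbf{ls}$ does not depend on the chosen order. This gives:

**Corollary 3.** *On unordered trees, containment of unary or Boolean mDatalog($\tau_u^{\mathbf{root},\mathbf{leaf}}$)-queries is decidable in time $2^{O(n\log n)}$.*

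The *descendant*-axis changes only the size of the program produced in Step 1.

**Theorem 4.** *Containment of unary or Boolean queries is decidable in time $2^{2^{O(n^2)}}$ for mDatalog($\tau_{GK}^{\mathbf{child},\mathbf{desc}}$) on ordered trees and for mDatalog($\tau_u^{\mathbf{root},\mathbf{leaf},\mathbf{desc}}$) on unordered trees.*

**Open Question.** If Step 1 yields $k$ intensional predicates, the remaining steps take time $2^{O(k\log k)}$ times a polynomial in the sizes of the program and the alphabet. We do not know whether $2^{O(k)}$ suffices.

# APPENDIX

Appendix A proves Theorem 1. Appendix B presents the algorithm and proves Theorem 2. Appendix C obtains Theorem 4 from the same lemmas.

## A EXPTIME-Hardness: Proof of Theorem 1

By Chandra, Kozen, and Stockmeyer [2], every language in EXPTIME is accepted by a one-tape alternating Turing machine $M$ in polynomial space. Each state is existential, universal, accepting, or rejecting. As usual, we assume that every configuration has a 0-successor and a 1-successor, and that a halting configuration is its own successor.

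The *winning* configurations form the least set that contains every accepting configuration, every existential one with a winning successor, and every universal one whose successors are both winning. The machine accepts $w$ iff its initial configuration on $w$ is winning.

Given $w$, choose a polynomially bounded $m\ge3$ such that $M$ stays within $m$ cells. We may regard these cells as a cycle indexed modulo $m$. A configuration is then a word $c_0\cdots c_{m-1}$ over a fixed alphabet $\Delta$, where the letter at the head position also carries the state. There are fixed functions $f_0,f_1:\Delta^3\to\Delta$ such that the $b$-successor has the letter $f_b(c_{i-1},c_i,c_{i+1})$ in cell $i$.

Let $\Sigma=\{s,0,1\}$. For unordered trees put $E_0=E_1=\mathbf{child}$. For ordered trees put $E_0=\mathbf{fc}$ and $E_1=\mathbf{ns}$. The query $Q_1$ has query predicate $P$ and the following rules, for all cells $i$, all $b\in\{0,1\}$, and all $a,a',a''\in\Delta$:

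$$
\begin{aligned}
C_{i,a}(x)&\leftarrow \mathbf{label}_s(x) &&\text{if cell $i$ initially holds $a$},\\
C_{i,f_b(a,a',a'')}(y)&\leftarrow E_b(x,y),\ \mathbf{label}_b(y),\\
&\qquad C_{i-1,a}(x),\ C_{i,a'}(x),\ C_{i+1,a''}(x),\\
W_b(x)&\leftarrow E_b(x,y),\ \mathbf{label}_b(y),\ W(y),\\
W(x)&\leftarrow C_{i,a}(x) &&\text{if $a$ carries an accepting state},\\
W(x)&\leftarrow C_{i,a}(x),\ W_b(x) &&\text{if $a$ carries an existential state},\\
W(x)&\leftarrow C_{i,a}(x),\ W_0(x),\ W_1(x) &&\text{if $a$ carries a universal state},\\
P(x)&\leftarrow E_0(x,y),\ \mathbf{label}_s(y),\ W(y).
\end{aligned}
$$

The query $Q_2$ has the single rule $P(x)\leftarrow P(x)$, so it always returns **no**. Both queries are computable in polynomial time. We show that $Q_1$ returns **yes** on some tree iff $M$ accepts $w$.

On an arbitrary tree, assign configurations to some of the nodes, proceeding in preorder:

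- If $v$ has label $s$, then $c(v)$ is the initial configuration.
- If $v$ has label $b\in\{0,1\}$, $E_b(u,v)$ holds, and $c(u)$ is defined, then $c(v)$ is the $b$-successor of $c(u)$.
- Otherwise $c(v)$ is undefined.

This is unambiguous, because $v$ has exactly one label and at most one $E_b$-predecessor. By induction in the same order, $C_{i,a}(v)$ is derived iff $c(v)$ is defined and has $a$ in cell $i$.

Next, by induction on derivations, $W(v)$ implies that $c(v)$ is defined and winning. Indeed, the premise $C_{i,a}(v)$ identifies the state of $c(v)$, and a premise $W_b(v)$ shows that its $b$-successor is winning. So if $P$ is derived anywhere, the initial configuration is winning.

Conversely, suppose the initial configuration wins within $h$ moves. Take as nodes the words in $\{0,1\}^{\le h}$, with edges $E_b(u,ub)$. Label the empty word $\varepsilon$ by $s$ and each word $ub$ by $b$. Add a root $\rho$ with label 0 and the edge $E_0(\rho,\varepsilon)$. This is an unordered tree in the first case, and the skeleton of an ordered tree in the second. By induction on $j$, the fact $W(u)$ is derived whenever $|u|\le h-j$ and $c(u)$ wins within $j$ moves. Hence $W(\varepsilon)$ and $P(\rho)$ are derived.

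Thus $Q_1\subseteq Q_2$ iff $M$ does not accept $w$. Since EXPTIME is closed under complement, Theorem 1 follows. ∎

## B EXPTIME-Membership: Proof of Theorem 2

All trees in this appendix are ordered.

### B.1 Step 1: From arbitrary rules to local rules

A program is *local* if each rule has one of the forms

$$X(x)\leftarrow Y_1(x),\dots,Y_j(x)\qquad(j\ge0),\tag{L1}$$

$$X(x)\leftarrow d(x,y),\,Y(y).\tag{L2}$$

Here the $Y_i$ are arbitrary unary predicates, $d$ is a direction, $Y$ is intensional, and $x,y$ are distinct variables.

**Lemma 5.** *From an mDatalog($\tau_{GK}^{\mathbf{child},\mathbf{desc}}$)-program $\mathcal P$ of size $n$ one can compute, in time $2^{O(n^2)}$, a local program that agrees with $\mathcal P$ on the intensional predicates of $\mathcal P$, on every tree. If $\mathbf{desc}$ does not occur in $\mathcal P$, the time is polynomial and the local program has $O(n)$ intensional predicates.*

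*Proof.* We repeatedly replace a rule by several rules, possibly with fresh predicates. For every interpretation of the old predicates, the new rules will yield the same conclusions about them as the old rule, once the fresh predicates receive their least values. Such a replacement preserves the least closed set on the old predicates.

We first deal with rules
$$X(x)\leftarrow R(x,y),\,Y(y),\tag{$*$}$$
where $x\ne y$ and $R$ is one of the following relations or its inverse:
$$\mathbf{fc},\quad \mathbf{ns},\quad \mathbf{child}=\mathbf{fc}\cdot\mathbf{ns}^*,\quad \mathbf{desc}=\mathbf{fc}\cdot(\mathbf{fc}\cup\mathbf{ns})^*,\quad \mathbf{any}=(\mathbf{fc}\cup\mathbf{ns}\cup\mathbf{fc}^{-1}\cup\mathbf{ns}^{-1})^*.$$
Note that $\mathbf{any}$ holds for all pairs of nodes. Each such $R$ is described by a fixed finite word automaton over the directions. Take a fresh predicate $Z_q$ for each state $q$, and replace $(*)$ by
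$$
\begin{aligned}
X(x)&\leftarrow Z_q(x) &&\text{for the initial state } q,\\
Z_q(x)&\leftarrow d(x,y),\,Z_{q'}(y) &&\text{for each transition } q\xrightarrow{d}q',\\
Z_q(x)&\leftarrow Y(x) &&\text{for each final state } q.
\end{aligned}
$$
These rules are local. They derive $Z_q(v)$ iff some walk from $v$ to a node in $Y$ spells a word accepted from $q$.

It remains to reduce a rule $r$ to rules of the forms (L1) and $(*)$. We use recursion on the number of variables. View each binary atom $R(x,z)$ as an edge from $x$ to $z$. If there is a directed cycle, possibly a loop, delete $r$: it has no instance, since all four axes lead strictly forward in preorder. Otherwise, if $r$ has just one variable, it has the form (L1). In the remaining case we perform two operations.

*(a) Leave some variable $z$ in just one binary atom.* If $r$ has no binary atom, add $\mathbf{any}(x,z)$ for two distinct variables $x,z$ of $r$.

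Otherwise choose a variable $z$ with an incoming edge and no outgoing edge. Let $R$ be the first axis in the list $\mathbf{ns},\mathbf{fc},\mathbf{child},\mathbf{desc}$ that occurs on an edge into $z$. Keep one atom $R(x,z)$, the *pivot*, and replace every other atom $S(y,z)$ according to the table below. The blank cases do not arise, by the choice of $R$.

| | $S=\mathbf{ns}$ | $S=\mathbf{fc}$ | $S=\mathbf{child}$ | $S=\mathbf{desc}$ |
|---|---|---|---|---|
| $R=\mathbf{ns}$ | $y=x$ | false | $\mathbf{child}(y,x)$ | $\mathbf{desc}(y,x)$ |
| $R=\mathbf{fc}$ | | $y=x$ | $y=x$ | $y=x\ \vee\ \mathbf{desc}(y,x)$ |
| $R=\mathbf{child}$ | | | $y=x$ | $y=x\ \vee\ \mathbf{desc}(y,x)$ |
| $R=\mathbf{desc}$ | | | | $y=x\ \vee\ \mathbf{desc}(y,x)$ |

Given the pivot, each entry in the first three rows is equivalent to $S(y,z)$. In the first row, $x$ is the sibling immediately before $z$, so $z$ is not a first child and has the same parent and proper ancestors as $x$. In the next two rows, $x$ is the parent of $z$.

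In the last row, the entry and the pivot together imply $\mathbf{desc}(y,z)$. The converse holds for all $y$ simultaneously if $x$ denotes the lowest of the ancestors of $z$ named by these atoms. So in this row we take the disjunction over all choices of the pivot, and again obtain an equivalent body.

Multiply out the disjunctions and form one rule per disjunct, omitting those that contain "false". Remove the equalities by identifying variables, also in the head. No entry of the table involves $z$. Hence $z$ occurs in exactly one binary atom of each resulting rule.

*(b) Split off $z$.* Each resulting rule reads $h\leftarrow R(x,z),U,B$, where $x\neq z$, $U$ consists of the unary atoms on $z$, and $B$ does not contain $z$. With fresh predicates $Y,Z$, replace it by the appropriate row:

| | form (L1) | form $(*)$ | remainder |
|---|---|---|---|
| $z$ not in $h$ | $Z(z)\leftarrow U$ | $Y(x)\leftarrow R(x,z),Z(z)$ | $h\leftarrow Y(x),B$ |
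| $z$ in $h$ | $h\leftarrow Z(z),U$ | $Z(z)\leftarrow R^{-1}(z,x),Y(x)$ | $Y(x)\leftarrow B$ |

Substituting the definitions of $Y$ and $Z$ gives the rule back. The remainder has fewer variables than $r$ and no more body atoms, and its binary atoms use only the four axes. We recurse on it.

*Cost.* Let $r$ have $\ell$ variables and $m$ body atoms. The recursion has depth less than $\ell$, and operation (a) produces at most $m2^m$ rules. The total time is therefore $2^{O(n^2)}$. If $\mathbf{desc}$ is absent, (a) never introduces it and produces at most one rule. Then $r$ is processed in polynomial time with $O(\ell)$ fresh predicates. Summing over the rules gives $O(n)$ predicates. ∎

### B.2 Step 2: From least fixed points to tiles

Let $\mathcal P$ be a local program and $T$ a tree. A *list* is a sequence of intensional facts without repetitions. For a set $V$ of nodes, $H|V$ denotes the sublist of $H$ consisting of the facts about nodes in $V$. Call $H$ *correct at* a node $v$ if, for every intensional predicate $X$:

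- **(i)** if $X(v)$ occurs in $H$, it is the conclusion of an instance whose premises all occur earlier in $H$;
- **(ii)** if $X(v)$ is the conclusion of an instance whose premises all occur in $H$, it occurs in $H$.

*A list that is correct at every node enumerates $\mathcal P(T)$.* Its entries belong to $\mathcal P(T)$ by (i) and induction along the list, and they form a closed set by (ii). Such a list always exists: start with the empty list and append new conclusions one at a time, as long as possible.

Since $\mathcal P$ is local, correctness at $v$ depends only on the label of $v$, the set $D(v)$, and $H|N(v)$. A tile records these data without naming the nodes.

Formally, a *tile* $t$ consists of a letter $\alpha\in\Sigma$, an admissible set $D(t)$ of directions, and a list of facts $X(p)$ with $p\in\{\circ\}\cup D(t)$. Here $\circ$ stands for a node with label $\alpha$ and direction set $D(t)$, and $d$ stands for its neighbour in direction $d$. We require the list to be correct at $\circ$.

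A tile $t'$ *fits $t$ in direction $d$* if $d\in D(t)$, $d^{-1}\in D(t')$, and the two lists agree on the shared edge. That is, the sublist of $t$ on $\{\circ,d\}$ becomes the sublist of $t'$ on $\{d^{-1},\circ\}$ under the renaming $\circ\mapsto d^{-1}$, $d\mapsto\circ$. In this case $t$ also fits $t'$ in direction $d^{-1}$.

A *tiling* of $T$ assigns to each node $v$ a tile $t_v$ with the label and direction set of $v$, such that $t_v$ fits $t_u$ in direction $d$ whenever $d(u,v)$ holds.

**Lemma 6.** *For a local program $\mathcal P$, every tree $T$ has a tiling. In every tiling of $T$, the tile $t_v$ contains $X(\circ)$ iff $X(v)\in\mathcal P(T)$.*

*Proof.* Restricting an everywhere correct list to the sets $N(v)$ gives a tiling.

Now take any tiling. Let $L_v$ be the list of $t_v$, read as a list of facts about $N(v)$. It suffices to find a list $H$ with $H|N(v)=L_v$ for all $v$. Such a list is correct at every node, and so it enumerates $\mathcal P(T)$.

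Let $v_1,v_2,\dots$ be the nodes in preorder. Every node except $v_1$ has exactly one earlier neighbour. Put $V_i=N(v_1)\cup\dots\cup N(v_i)$. We construct lists $H_i$ of facts about $V_i$ with $H_i|N(v_j)=L_{v_j}$ for all $j\le i$, starting from $H_1=L_{v_1}$.

For $i>1$, let $v=v_i$ and let $u$ be its earlier neighbour. Any other neighbour of $v$ comes after $v$ and has $v$ as its only earlier neighbour. Hence
$$V_{i-1}\cap N(v)=\{u,v\}.$$
Because the tiles fit,
$$H_{i-1}|\{u,v\}=L_u|\{u,v\}=L_v|\{u,v\}.$$
Call this common sublist $c_1\cdots c_p$, and write
$$H_{i-1}=A_0\,c_1\,A_1\cdots c_p\,A_p,\qquad L_v=B_0\,c_1\,B_1\cdots c_p\,B_p.$$
The blocks $A_j$ concern nodes outside $N(v)$, and the blocks $B_j$ concern nodes outside $V_{i-1}$. Therefore
$$H_i=A_0B_0\;c_1\;A_1B_1\cdots c_p\;A_pB_p$$
has no repetitions, restricts to $H_{i-1}$ on $V_{i-1}$, and restricts to $L_v$ on $N(v)$. The last $H_i$ is the required list. ∎

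### B.3 Step 3: Finding the tiles that occur

Call a tile *usable* if it occurs in a tiling of some tree. We find the usable tiles by the marking procedure familiar from emptiness tests for tree automata.

**Lemma 7.** *For a local program $\mathcal P$ with $k$ intensional predicates, the usable tiles can be computed in time polynomial in $|\Sigma|$, the size of $\mathcal P$, and $(4k+1)^{4k}$.*

*Proof.* An admissible set has at most three directions, so the list of a tile draws on at most $4k$ facts. Thus there are at most $16\,|\Sigma|\,(4k+1)^{4k}$ candidates for tiles. Each rule has at most one instance with its conclusion at $\circ$, so correctness can be tested in polynomial time. The same holds for fitting.

Repeat the following as long as possible. Choose an unmarked pair $(t,d)$ and a tile $t'$ that fits $t$ in direction $d$, such that all pairs $(t',e)$ with $e\in D(t')\setminus\{d^{-1}\}$ are already marked. Mark $(t,d)$ and record $t'$ as its *witness*. There are at most three pairs per tile, so this stays within the time bound. We claim that $t$ is usable iff $(t,d)$ is marked for all $d\in D(t)$.

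In a tiling, every pair $(t_v,d)$ with $d\in D(v)$ gets marked. This follows by induction on the size of the part of the skeleton that lies beyond $v$ in direction $d$. The tile of the neighbour serves as $t'$, and the parts beyond that neighbour in its other directions are smaller.

Conversely, suppose all pairs $(t,d)$ are marked. Start with one node carrying $t$. Whenever a node with tile $t''$ lacks a neighbour in a direction $e\in D(t'')$, attach a new node there, carrying the witness of $(t'',e)$. The pairs still to be served at the new node were marked strictly earlier than $(t'',e)$, so the process stops. The result is a finite tree with admissible direction sets and at most one neighbour per node and direction. By Section 2 it is the skeleton of an ordered tree. With the labels taken from the tiles, we have a tiling that contains $t$. ∎

**Proof of Theorem 2.** Let $Q_1=(\mathcal P_1,P_1)$ and $Q_2=(\mathcal P_2,P_2)$, renamed so that they share no intensional predicate. Apply Lemma 5 to $\mathcal P_1\cup\mathcal P_2$, and compute the usable tiles of the resulting local program by Lemma 7. For unary queries, Lemma 6 gives
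$$Q_1\not\subseteq Q_2\iff\text{some usable tile contains }P_1(\circ)\text{ but not }P_2(\circ).$$
For Boolean queries we also require the tile to have no inverse direction, so that its centre is the root. Since $\mathbf{desc}$ does not occur, the local program has polynomial size and $k=O(n)$. The running time is $2^{O(n\log n)}$. ∎

## C Adding the Descendant-Axis: Proof of Theorem 4

Run the same algorithm. By Lemma 5, the size of the local program, and hence $k$, is now at most $2^{O(n^2)}$. Lemma 7 bounds the running time by $2^{2^{O(n^2)}}$. The unordered case follows by ordering the trees arbitrarily, as for Corollary 3. ∎
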